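\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\LL}{\mathcal L}
\newcommand{\EE}{\mathcal E}
\newcommand{\BB}{\mathcal B}
\newcommand{\XX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hyp}{\mathrm{FPT}\neq\mathrm{W}[1]}

\title{Sharp rates for efficient training of shallow ReLU networks\\
on arbitrary data, assuming $\hyp$}
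\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which convergence rates can be guaranteed when a ReLU network with one hidden layer is trained efficiently on arbitrary weighted data in a fixed dimension $d\geq2$. Suppose that networks of width $W$ can reach a relative loss of order $W^{-s}$. Assuming $\hyp$, the supremum of the exponents that training can guarantee is $0$ in general, $s/(1+s)$ if these networks are stable in the sense of Feischl, Rieder, and Zehetgruber, and $\min\{s,1\}$ if their dyadic increments are stable as well. This holds for every stability constant $L>1$ and for blocks of any fixed width of at least $24$. A polynomial-time hierarchical algorithm achieves these exponents. The matching lower bounds apply to all deterministic algorithms that return one hidden layer and run in time polynomial in the size of the data, with any computable dependence on $W$. They rest on an embedding of sparse least squares problems into training problems in the plane.
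\end{abstract}

\section{Introduction}
Approximation theory tells us how small the loss of a network of a given size can be. It does not tell us whether such a network can be computed. For adaptive finite element methods, the two questions have the same answer: if some sequence of admissible meshes achieves the rate $s$, then the adaptive algorithm achieves it too~\cite{bdd,stevenson}.

Feischl, Rieder, and Zehetgruber~\cite{frz} asked for a training algorithm with this property. They grow a network by small blocks, each found by a low-dimensional search, and they call a sum of blocks \emph{stable} if there is little cancellation between the blocks. They prove optimal or reduced rates under the hypothesis that all iterates of their algorithm admit suitable corrections, and they show that stable corrections are suitable. This hypothesis involves the run of the algorithm. It leaves open whether stability is needed at all, what stability of the best approximations is worth by itself, and whether a different algorithm could avoid the reduced rates.

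We answer these questions for ReLU networks with one hidden layer on arbitrary finite weighted data, under the standard complexity assumption $\hyp$. Fix a dimension $d\geq 2$, a stability constant $L>1$, and a block width $b\geq24$. Suppose that the data can be approximated with relative loss $\mathcal O(W^{-s})$ by networks of width $W$. Then the supremum $t^\star$ of all $t$ for which an efficient algorithm can guarantee relative loss $\mathcal O(W^{-t})$ is as follows.
\begin{center}
\begin{tabular}{l|c}
assumption on the approximating networks & $t^\star$\\ \hline
none & $0$\\
the networks are stable & $s/(1+s)$\\
the networks and their dyadic increments are stable & $\min\{s,1\}$
\end{tabular}
\end{center}
Here an efficient algorithm is deterministic, returns a network with one hidden layer of width $W$, and runs in time polynomial in the size of the data. Its running time may depend on $W$ in any computable way.

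Thus stability makes the difference between no rate and a positive rate, but it does not give rate optimality for all $s$. Efficient training saturates at the Monte Carlo rate $W^{-1}$ for the loss, however fast the best networks converge. This happens already with two inputs, where the search for the best block can be done exactly in polynomial time.

\subsection{Contributions}
\begin{itemize}
\item We prove the table above under the stated assumptions (Theorem~\ref{thm:main}). The new part is the lower bounds. The matching upper bounds are unconditional and follow from a classical estimate for greedy algorithms (Theorem~\ref{thm:upper}).

\item For every computable function $g$, it is $\mathrm W[1]$-hard, with parameter $m$, to distinguish planar data that $m$ neurons fit exactly from data on which $g(m)$ neurons in one hidden layer cannot reduce the loss of the zero network by more than one percent (Theorem~\ref{thm:gap}). If $\hyp$, then no computable overhead in the width makes near-optimal training efficient, and no efficient a~posteriori indicator can separate the two cases.

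\item We embed sparse least squares problems, for $0$--$1$ matrices with at most three ones per column, into training problems in the plane (Theorem~\ref{thm:embed}). The loss is preserved up to a prescribed tolerance, and sparsity corresponds to width up to the factor $24$, below a prescribed bound on the width. No bound on the weights of the networks is needed.
\end{itemize}
The lower bounds concern worst-case data and make no claim about benign input distributions. They also need the restrictions $d\geq 2$ and one hidden layer, as we show in Section~\ref{sec:depth}.

\subsection{Related work}
Arora, Basu, Mianjy, and Mukherjee~\cite{abmm} train one hidden layer of width $m$ on $n$ points exactly in time about $n^{dm}$. They ask whether the dependence on $m$ can be improved for fixed $d$. The closest earlier result to ours is due to Froese and Hertrich~\cite{fh}, who prove that exact fitting is NP-hard for $d=2$. Like them and like~\cite{bhjmw}, we use networks that are supported on strips. Their reduction counts neurons exactly, and they leave open whether the problem is fixed-parameter tractable in $m$ for fixed $d$. A statement about rates must also control networks that are far wider than necessary and that fit the data only approximately. Theorem~\ref{thm:gap} does this, and in particular it excludes fixed-parameter tractability if $\hyp$. The hardness results in~\cite{gkmr,fgz} use a growing input dimension. The theory-to-practice gap of~\cite{gv} concerns the number of samples, whereas here the algorithm sees all data.

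Greedy training of shallow networks is studied in~\cite{lbw,bcdd,shjhx}, among many other works. Lemma~\ref{lem:greedy} is the estimate of Barron, Cohen, Dahmen, and DeVore~\cite{bcdd}, written for subspaces. The passage from stability to a bound on the blocks is taken from~\cite{frz}.

For the hardness of sparse regression, see~\cite{fkt}. For parameterized inapproximability of sparse solutions of linear systems, see~\cite{bbe,lll,glz}. To obtain sharp exponents, we need sparse columns and an almost optimal lower bound for the Euclidean residual. We prove such a bound in Section~\ref{sec:linear}. The proof uses several known ideas: linear equations that express the consistency of answers~\cite{abss}, the decoding of short lists of answers~\cite{bk,grs}, the isometry property of lossless expanders~\cite{bgiks}, and generic polynomials as a source of graphs without small dense subgraphs~\cite{bbk}.

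\section{Notation and definitions}
We fix the input dimension $d$ and the activation $\phi(t):=\max\{t,0\}$. The networks of width at most $W$ form the set
\[
 \Sigma_W:=\Big\{c_0+\sum_{j=1}^Wc_j\,\phi(\ell_j)\;:\;c_j\in\R,\ \ell_j\colon\R^d\to\R\text{ affine}\Big\}.
\]
Since $d$ is fixed, the width is comparable to the number of parameters. We write $\|u\|_0$ for the number of nonzero entries of a vector $u$, and $\|u\|_p^p:=\sum_v|u_v|^p$ for $p>0$.

\subsection{Training data and loss}
A \emph{data set} consists of points $x_i\in\Q^d$, responses $y_i\in\Q$, and weights $\gamma_i\in\Q_{>0}$ for $i=1,\dots,n$. We identify a function with the vector of its values at the points $x_i$ and set
\[
 F\cdot G:=\sum_{i=1}^n\gamma_iF(x_i)G(x_i),\qquad |F|^2:=F\cdot F,\qquad \LL(F):=|y-F|^2 .
\]
All rates refer to the relative loss $\LL(F)/\LL(0)$, so the weights need not be normalized.

\subsection{Stability and approximation classes}
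We fix a block width $b\in\N$ and a constant $L>1$. A \emph{network with $m$ blocks} is a sum $G=\sum_{j=1}^mG^{(j)}$ with $G^{(j)}\in\Sigma_b$, where zero blocks are allowed. It is \emph{stable} if
\begin{equation}\label{eq:stable}
 \Big|\sum_{j=1}^m\alpha_jG^{(j)}\Big|\leq L\,\max_j|\alpha_j|\;|G|\qquad\text{for all }\alpha\in\R^m .
\end{equation}
This is the stability condition of~\cite{frz} for the block architecture $(d,b,1)$, with the size measured by the number of blocks. Averaging the square of~\eqref{eq:stable} over all sign vectors gives $\sum_j|G^{(j)}|^2\leq L^2|G|^2$. Hence
\begin{equation}\label{eq:l1}
 \sum_{j=1}^m|G^{(j)}|\leq L\sqrt m\,|G| .
\end{equation}

\begin{definition}
Let $s>0$. A data set belongs to $\A^s$ if there are networks $G_k$ with $2^k$ blocks such that
\[
 \LL(G_k)\leq2^{-ks}\LL(0)\qquad\text{for all }k\geq0 .
\]
It belongs to $\A^s_{\rm stab}$ if the $G_k$ can be chosen stable. It belongs to $\A^s_{\rm inc}$ if they can be chosen such that, in addition, each increment $G_k-G_{k-1}$, $k\geq1$, is a stable network with $2^{k+1}$ blocks.
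\end{definition}

We have $\A^s_{\rm inc}\subseteq\A^s_{\rm stab}\subseteq\A^s$. All three classes shrink when $s$ increases or $L$ decreases.

\subsection{Efficient algorithms and attainable rates}
Throughout, $T$ denotes a computable function that may change from one occurrence to the next.

\begin{definition}
An \emph{efficient training algorithm} is a deterministic algorithm that receives a data set and $W\in\N$ and returns $F\in\Sigma_W$ with rational parameters, in time $T(W)$ times a fixed polynomial in the bit length of the data. It \emph{attains the rate $t\geq0$} on a class $\A$ if there is a constant $C$ such that
\[
 \LL(F)\leq C\,W^{-t}\LL(0)\qquad\text{for all data sets in $\A$ and all }W\in\N .
\]
We denote by $t^\star(\A)$ the supremum of the rates that efficient training algorithms attain on $\A$.
\end{definition}

The constant must be uniform over the class, since a single finite data set in $\A^s$ is interpolated at some finite width. Rate optimality means that the rate $t=s$ is attained.

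The assumption $\hyp$ states that no algorithm decides in time $T(B)N^{\mathcal O(1)}$ whether a graph with $N$ vertices contains a clique with $B$ vertices; see~\cite{cygan}. We use no other fact from complexity theory.

\section{Rates attained by hierarchical training}
We call a set $H$ of data points a \emph{cut} if some affine function $\ell$ is positive on $H$ and negative on the other data points. There are $\mathcal O(n^d)$ cuts. They can be listed, together with rational functions $\ell$, in polynomial time by inserting the points one at a time and solving linear programs. Let $\XX$ be the family of all subspaces
\[
 \Big\{J_0+\sum_{j=1}^bJ_j\one_{H_j}\;:\;J_0,\dots,J_b\text{ affine}\Big\}\subseteq\R^n,\qquad H_1,\dots,H_b\text{ cuts}.
\]
Every block lies in a member of $\XX$. Conversely, we have $J_0=\phi(J_0)-\phi(-J_0)$, and $J\one_H=\phi(a\ell+J)-\phi(a\ell)$ holds on the data for large $a$. We write $\Pi_X$ for the orthogonal projection onto $X$.

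\begin{algorithm}\label{alg:greedy}
Set $Y_0:=\{0\}$ and $F_0:=0$. For $m=0,1,2,\dots$ do:
\begin{enumerate}
\item Find $X\in\XX$ that maximizes $|\Pi_X(y-F_m)|$.
\item Set $Y_{m+1}:=Y_m+X$ and $F_{m+1}:=\Pi_{Y_{m+1}}y$.
\end{enumerate}
\end{algorithm}

Step~1 plays the role of the block search in~\cite{frz}. On the data, $F_m$ is a network of width $2bm+2$. Given $W$, we return $F_m$ for $m=\lfloor(W-2)/(2b)\rfloor$, or $0$ if $m<1$. The family $\XX$ has polynomial size and all projections are rational least squares problems. Hence the running time is polynomial in $W$ and the bit length of the data.

\begin{lemma}\label{lem:greedy}
Let $G=\sum_jG^{(j)}$ be a finite sum in which every term lies in a member of $\XX$, and let $\Lambda:=\sum_j|G^{(j)}|$. Then $\LL(F_m)\leq\LL(G)+4\Lambda^2/m$ for all $m\geq1$.
\end{lemma}
\begin{proof}
Let $r_m:=y-F_m$, $\pi_m:=\max_{X\in\XX}|\Pi_Xr_m|$, and $e_m:=\LL(F_m)-\LL(G)$. Since $r_m\cdot F_m=0$, we have
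\[
 |r_m|^2=r_m\cdot(y-G)+r_m\cdot G\leq\tfrac12|r_m|^2+\tfrac12\LL(G)+\Lambda\pi_m .
\]
This shows $e_m\leq2\Lambda\pi_m$. Moreover, $e_{m+1}\leq e_m-\pi_m^2$. As long as $e_{m+1}>0$, we obtain $1/e_{m+1}\geq1/e_m+1/(4\Lambda^2)$. Summation gives the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $d,b\geq1$, $L>1$, and $s>0$. Algorithm~\ref{alg:greedy} attains the rate $s/(1+s)$ on $\A^s_{\rm stab}$. On $\A^s_{\rm inc}$, it attains the rate $\min\{s,1\}$ if $s\neq1$, and every rate below $1$ if $s=1$.
\end{theorem}
\begin{proof}
For data in $\A^s_{\rm stab}$, we combine $|G_k|\leq2|y|$ with~\eqref{eq:l1} and Lemma~\ref{lem:greedy} to get
\[
 \LL(F_m)\leq\big(2^{-ks}+16L^22^k/m\big)\LL(0).
\]
It remains to choose $2^k\leq m^{1/(1+s)}<2^{k+1}$.

For data in $\A^s_{\rm inc}$, we write $G_k=G_0+\sum_{j=1}^k(G_j-G_{j-1})$. Since $|G_j-G_{j-1}|\leq2^{1-(j-1)s/2}|y|$, estimate~\eqref{eq:l1} gives a decomposition of $G_k$ with $\Lambda\leq C|y|\sum_{j=0}^k2^{j(1-s)/2}$. We choose $2^k\leq m<2^{k+1}$. By Lemma~\ref{lem:greedy}, the relative loss is $\mathcal O(m^{-\min\{s,1\}})$ for $s\neq1$ and $\mathcal O(m^{-1}\log^2(2m))$ for $s=1$.
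\end{proof}

\section{Linear systems without sparse approximate solutions}\label{sec:linear}
We now turn to the lower bounds. This section encodes a graph in a homogeneous linear system. A clique with $B$ vertices gives a solution whose sparsity depends only on $B$. If there is no such clique, then every suitably normalized vector with $w\leq K$ nonzero entries has a squared residual of order at least $w^{-1-\eta}$. It is essential that $K$ can be chosen after all other constants.

\subsection{Hash functions with few collisions}
\begin{lemma}\label{lem:hash}
Given $B,D,K,N\in\N$, one can compute in time $T(B,D,K)N^{\mathcal O(1)}$ a prime $q$ with $q^B\leq T(B,D,K)N$ and maps $h_1,\dots,h_D\colon\{1,\dots,N\}\to\F_q$ such that
\begin{equation}\label{eq:hash}
 \sum_{l=1}^D\big(\#I-\#h_l(I)\big)\leq B\,\#I\qquad\text{for all $I\subseteq\{1,\dots,N\}$ with }\#I\leq K .
\end{equation}
\end{lemma}
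\begin{proof}
Let $\mathcal P$ be the space of $D$-tuples $h$ of complex polynomials of degree at most $K$ in $B$ variables. A \emph{pattern} consists of a number $m\leq K$ and $D$ partitions of $\{1,\dots,m\}$, with $m_1,\dots,m_D$ classes. It is \emph{bad} if $\sum_l(m-m_l)>Bm$. We say that $h$ \emph{realizes} the pattern if there are distinct points $z_1,\dots,z_m$ such that $h_l(z_i)=h_l(z_j)$ whenever $i$ and $j$ lie in the same class of the $l$-th partition.

Polynomials of degree at most $K$ take arbitrary values at $m$ distinct points of $\mathbb C^B$. For fixed points, the pattern therefore imposes $\sum_l(m-m_l)$ independent linear conditions on $h$. The points have $Bm$ degrees of freedom. For a bad pattern, the variety of admissible tuples $(z_1,\dots,z_m,h)$ thus has dimension less than $\dim\mathcal P$, and its projection lies in a proper algebraic subset of $\mathcal P$. There are finitely many patterns. Hence some $h$ with integer coefficients realizes no bad pattern over $\mathbb C$.

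Over any field, the condition $z_i\neq z_j$ is equivalent to the solvability of $\zeta_{ij}^\top(z_i-z_j)=1$ in new unknowns $\zeta_{ij}$. For our $h$, each bad pattern thus gives a system of integer polynomial equations without complex solutions. By the Nullstellensatz, a combination of these polynomials with integer polynomial coefficients equals a positive integer. An exhaustive search finds $h$ and such identities in time $T(B,D,K)$. Let $q_0\geq1$ bound the integers obtained. The same identities show that $h$ realizes no bad pattern over $\F_q$ for any prime $q>q_0$.

We choose a prime $q\in(q_1,2q_1]$ with $q_1:=\max\{q_0,\lceil N^{1/B}\rceil\}$. Then $N\leq q^B\leq(4q_0)^BN$, and we identify $\{1,\dots,N\}$ with a subset of $\F_q^B$. A set $I$ that violates~\eqref{eq:hash} would realize a bad pattern.
\end{proof}

For a map $\pi$ between finite sets and a real function $\mu$ on its domain, let $(\pi_*\mu)(a'):=\sum_{\pi(a)=a'}\mu(a)$. The next lemma is the argument of~\cite{bgiks} for exponents $0<p<1$. Here and below, we use that $\|\cdot\|_p^p$ is subadditive and that $\|\cdot\|_1\leq\|\cdot\|_p$.

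\begin{lemma}\label{lem:rip}
Assume~\eqref{eq:hash} and let $0<p<1$. Every $\mu\in\R^N$ with $\|\mu\|_0\leq K$ satisfies
\[
 \frac1D\sum_{l=1}^D\|(h_l)_*\mu\|_p^p\geq\Big(1-\frac{2B}D\Big)\|\mu\|_p^p .
\]
\end{lemma}
\begin{proof}
We list the support as $v_1,v_2,\dots$ in order of decreasing $|\mu(v_i)|$. Let $n_i$ be the number of indices $l$ for which $h_l(v_i)=h_l(v_j)$ with some $j<i$. By~\eqref{eq:hash}, we have $n_1+\dots+n_i\leq Bi$ for every $i$. Summation by parts gives $\sum_in_i|\mu(v_i)|^p\leq B\|\mu\|_p^p$. On each fiber of each $h_l$, we apply $|\sum_j\alpha_j|^p\geq\sum_j|\alpha_j|^p-2\sum_{j\geq2}|\alpha_j|^p$ to the values of $\mu$ in the above order. Summing over all fibers and all $l$ concludes the proof.
\end{proof}

\subsection{Encoding of cliques}
\begin{proposition}\label{prop:linear}
Fix a rational number $0<\eta\leq1$. There are computable functions $\kappa\colon\N\to\N$ and $c\colon\N\to\Q_{>0}$ with the following property. Given a graph $\Gamma$ with $N$ vertices and integers $B\geq2$ and $K\geq1$, one can compute in time $T(B,K)N^{\mathcal O(1)}$ a $0$--$1$ matrix $A$ with one to three ones in every column, and with two ones in a distinguished column $0$, such that:
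\begin{enumerate}
\item[(i)] If $\Gamma$ has a $B$-clique, then some vector $u$ with entries in $\{0,\pm1\}$ satisfies $Au=0$, $u_0=1$, and $\|u\|_0\leq\kappa(B)$.
\item[(ii)] If $\Gamma$ has no $B$-clique, then for all $w>0$ and all real vectors $u$ with $\|u\|_0\leq\min\{w,K\}$,
\[
 \|Au\|_2^2\geq c(B)\,w^{-1-\eta}\,u_0^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We set
\[
 p:=\frac2{2+\eta},\qquad\epsilon:=\frac{1-p}{30B^2},\qquad D:=\Big\lceil\frac{2B}\epsilon\Big\rceil,\qquad\Delta:=2D+B+1 .
\]
None of these numbers depends on $K$. Let $h_1,\dots,h_D$ be the maps from Lemma~\ref{lem:hash} on the vertices of $\Gamma$.

\emph{Step 1: an auxiliary system.}
A \emph{query} is a tuple $\sigma\in\{1,\dots,D,*\}^B$ with at most two stars. An \emph{answer} to $\sigma$ is a tuple $a$ in which $a_i$ is a vertex if $\sigma_i=*$, and $a_i\in\F_q$ otherwise. If $\sigma$ has two stars, the two vertices must be adjacent. There are at most $(D+1)^B$ queries, with at most $N^2q^B$ answers each. We introduce an unknown $\mu_\sigma(a)$ for every query and every answer to it.

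Suppose that $\sigma'$ arises from $\sigma$ by replacing a star in position $i$ by the number $l$. Applying $h_l$ to the $i$-th entry defines a map $\pi$ from the answers to $\sigma$ to the answers to $\sigma'$. For all such pairs, we impose
\begin{equation}\label{eq:consistent}
 \pi_*\mu_\sigma-\mu_{\sigma'}=0 .
\end{equation}
We add one unknown $u_0$ and the equation $u_0-\sum_a\mu_{(1,\dots,1)}(a)=0$. All nonzero coefficients are $\pm1$, and each unknown occurs in at most $\Delta$ equations.

A clique $(v_1,\dots,v_B)$ determines one answer to each query, with entries $v_i$ at the stars and $h_{\sigma_i}(v_i)$ elsewhere. We obtain a solution by setting these unknowns and $u_0$ to one and all others to zero.

In Steps~2 and~3, we assume that $\Gamma$ has no $B$-clique. We consider any values of the unknowns of which at most $K$ are nonzero. Let $\EE$ be the sum of the $p$-th powers of the absolute residuals of all equations. Let $M_j$ be the maximum of $\|\mu_\sigma\|_p^p$ over the queries with $j$ stars. We claim that
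\begin{equation}\label{eq:claim}
 \EE\geq\epsilon M_0,
\end{equation}
and we suppose for contradiction that $\EE<\epsilon M_0$.

\emph{Step 2: an answer whose extensions are almost unique.}
Let $\sigma$ have $j+1$ stars. We apply Lemma~\ref{lem:rip} in one starred position, separately for all values of the other entries of the answer. This gives $(1-\epsilon)\|\mu_\sigma\|_p^p\leq M_j+\EE$. Since $\epsilon\leq1/10$, it follows that
\begin{equation}\label{eq:M2}
 M_2\leq\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2M_0\leq(1+5\epsilon)M_0 .
\end{equation}

Now fix a query $\sigma$ without stars such that $\|\mu_\sigma\|_p^p=M_0$. Let $\sigma^i$ and $\sigma^{ij}$, $i<j$, be obtained from $\sigma$ by placing stars in the indicated positions. Each answer to one of these queries is mapped to an answer $a$ to $\sigma$ by applying the hash functions prescribed by $\sigma$ at the stars. Let $\nu^i_a$ and $\nu_a^{ij}$ be the restrictions of $\mu_{\sigma^i}$ and $\mu_{\sigma^{ij}}$ to the preimages of $a$. We view $\nu_a^i$ as a function on vertices and $\nu_a^{ij}$ as a function on pairs of adjacent vertices.

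Among the equations~\eqref{eq:consistent} are those which state that the two marginals of $\nu_a^{ij}$ are $\nu_a^i$ and $\nu_a^j$, and that the entries of $\nu_a^i$ sum to $\mu_\sigma(a)$. Let $\EE_a$ be their contribution to $\EE$, taken over all $i$ and $j$. Then $\sum_a\EE_a\leq\EE$ and $|\mu_\sigma(a)|^p\leq\|\nu_a^{ij}\|_p^p+\EE_a$. Hence each summand in
\[
 \Theta_a:=\EE_a+\sum_{i<j}\Big(\|\nu_a^{ij}\|_p^p+\EE_a-|\mu_\sigma(a)|^p\Big)
\]
is nonnegative. With $\vartheta:=3B^2\epsilon=(1-p)/10$, estimate~\eqref{eq:M2} gives
\[
 \sum_a\Theta_a\leq\Big(1+6\binom B2\Big)\epsilon M_0\leq\vartheta\sum_a|\mu_\sigma(a)|^p .
\]
Since $M_0>0$, there is an answer $a$ with $\mu_\sigma(a)\neq0$ and $\Theta_a\leq\vartheta|\mu_\sigma(a)|^p$. We scale all unknowns so that $\mu_\sigma(a)=1$. Then $\|\nu_a^{ij}\|_p^p\leq1+\vartheta$ for all $i<j$. Moreover, the absolute residuals counted in $\EE_a$ sum to at most $\vartheta^{1/p}\leq\vartheta$.

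\emph{Step 3: decoding.}
Fix $i<j$, and let $(v,v')$ be a pair at which $|\nu_a^{ij}|$ takes its maximum $\tau$. We have
\[
 1-\vartheta\leq\|\nu_a^{ij}\|_1\leq\tau^{1-p}(1+\vartheta).
\]
Bernoulli's inequality gives $\tau^p\geq(1-2\vartheta)^{1/(1-p)}\geq4/5$. The $p$-th powers of the other entries of $|\nu_a^{ij}|$ therefore sum to at most $3/10$, and so do these entries themselves. The equations for the first marginal and for the sum of $\nu_a^i$ now imply
\[
 \sum_{v''\neq v}|\nu_a^i(v'')|\leq\frac3{10}+\vartheta\leq\frac25,\qquad
 \nu_a^i(v)\geq1-\frac3{10}-\vartheta\geq\frac35 .
\]
Hence $v$ is the unique maximizer $v_i$ of $\nu_a^i$, which does not depend on $j$. In the same way, $v'$ is the unique maximizer $v_j$ of $\nu_a^j$. The vertices $v_1,\dots,v_B$ are thus pairwise adjacent. This contradiction proves~\eqref{eq:claim}. With the equation for $u_0$, we conclude
\begin{equation}\label{eq:u0}
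 |u_0|^p\leq M_0+\EE\leq2\EE/\epsilon .
\end{equation}

\emph{Step 4: three ones per column.}
We replace each unknown $\xi$ by new unknowns $\xi^1,\dots,\xi^{2\Delta}$ and add the chain equations $\xi^l+\xi^{l+1}=0$. In the old equations, we replace the $j$-th term that contains $\xi$ by $\xi^{2j-1}$ if this term is $+\xi$, and by $\xi^{2j}$ if it is $-\xi$. Let $A$ be the matrix of the new system, and let column $0$ belong to $u_0^1$. Then $A$ has the required form. Step~1 proves~(i) with $\kappa(B):=2\Delta((D+1)^B+1)$.

Let $u$ be as in~(ii). We evaluate the old system at $\xi:=\xi^1$. Each old residual is the corresponding new residual plus a signed sum of chain residuals, and each chain residual is used at most $\Delta$ times in total. Hence $\EE\leq\Delta\|Au\|_p^p$. The vector $Au$ has at most $3w$ nonzero entries. By~\eqref{eq:u0} and H\"older's inequality,
\[
 \frac{\epsilon}{2\Delta}|u_0|^p\leq\|Au\|_p^p\leq(3w)^{1-p/2}\|Au\|_2^p .
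\]
Since $2/p=2+\eta\leq3$, this proves~(ii) with $c(B):=\frac19(\epsilon/(2\Delta))^3$.
\end{proof}

\section{Sparse least squares as a training problem in the plane}\label{sec:plane}
In this section, $d=2$. We turn each column of a matrix into one block. The difficulty is to show that a much wider network, with arbitrary kink lines and weights, can do essentially no better than a combination of these blocks.

\begin{theorem}\label{thm:embed}
Let $A\in\{0,1\}^{E\times V}$ have one to three ones in every column. Let $f\in\{0,1\}^E$ and $\omega\in\Q_{>0}^E$, and write $\|g\|_\omega^2:=\sum_e\omega_eg_e^2$. Let $M\geq2$ be an integer that bounds $\#E$, $6\,\#V$, and $\sum_e\omega_e$. In time polynomial in $M$ and the bit length of $\omega$, one can compute a data set in $\R^2$ with responses in $\{0,\pm1\}$ and networks $G^{(v)}\in\Sigma_{24}$, $v\in V$, such that:
\begin{enumerate}
\item[(i)] For all $u\in\R^V$, the network $G=\sum_vu_vG^{(v)}$ satisfies $|G|=\|Au\|_\omega$ and $\LL(G)=\|Au-f\|_\omega^2$.
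\item[(ii)] For all $W\leq M$ and all $F\in\Sigma_W$, there is $u\in\R^V$ with
\[
 \|u\|_0\leq W\qquad\text{and}\qquad\|Au-f\|_\omega^2\leq\LL(F)+1/M .
\]
\end{enumerate}
\end{theorem}

The proof occupies the rest of the section. Within it, $X\lesssim Y$ means $X\leq M^CY$ for an absolute constant $C$. In particular, $X\lesssim1$ says that $X$ is polynomially bounded in $M$. We use the four scales
\[
 \delta:=M^{-C_0},\qquad\varepsilon:=\delta^2,\qquad r:=\delta^3,\qquad\rho:=\delta^6 .
\]
The integer $C_0$ is a sufficiently large absolute constant. The constants hidden in $\lesssim$ do not depend on it.

\subsection{Construction of the data}
Let $E=\{1,\dots,\#E\}$ and $P_e:=(1,e)$. We call the points $\pm P_e$ \emph{nodes}. For every entry $A_{ev}=1$, we choose a line $\lambda_{ev}^+$ through $P_e$ and a line $\lambda_{ev}^-$ through $-P_e$. There are at most $M$ of these \emph{center lines}, and we choose them one after another. Each receives the smallest unused positive integer slope for which, apart from its own node, it contains no node and no intersection point of earlier lines. At most $M^2+3M$ slopes are excluded in each step.

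Each center line is the graph $z_2=\lambda(z_1)$ of an affine function with integer coefficients of size $\lesssim1$. Any two center lines intersect, and three of them can meet only at a node. The coordinates of the intersection points are fractions with numerators and denominators $\lesssim1$. Consequently, a node or an intersection point has distance $\gtrsim1$ from each center line that does not contain it.

We call $\lambda^+_{ev}$ and $\lambda^-_{e'v}$ \emph{partners}, where $e=e'$ is allowed, and we call their intersection point a \emph{junction}. Every center line has a partner. A junction is not a node, so it lies on exactly two center lines.

Choose an integer $R\lesssim1$ such that all nodes and intersection points satisfy $|z_1|\leq R/2$. At $z_1=R$, and also at $z_1=-R$, the center lines have distinct integer heights. Choose an integer $R_0\lesssim1$ such that $Q_0:=[-R_0,R_0]^2$ contains all points within distance $2$ of a node or of the part $|z_1|\leq R$ of a center line. Let $Q:=[-R_0-2,R_0+2]^2$.

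Each center line carries the strip $S(\lambda):=\{z:|z_2-\lambda(z_1)|<\delta\}$. We call the two boundary lines of a strip its \emph{edges}. Define
\[
 g_v:=\sum_{e:\,A_{ev}=1}\big(\one_{S(\lambda_{ev}^+)}-\one_{S(\lambda_{ev}^-)}\big).
\]
Let $U$ be the set of points of $Q$ that lie on no edge and at which all $g_v$ vanish. It contains all points of $Q$ outside the closed strips. It also contains $S(\lambda)\cap S(\lambda')$ for all partners $\lambda,\lambda'$. Indeed, this parallelogram has diameter $\lesssim\delta$, so it meets no other closed strip, and the two indicator functions cancel on it.

With $\Xi:=\rho\Z^2\cap[-\varepsilon,\varepsilon]^2$, the data set consists of two kinds of points:
\begin{itemize}
\item the \emph{guards} $z\in\rho\Z^2\cap U$, with response $0$ and weight $M(\delta\rho)^{-2}$;
\item the \emph{samples} $\pm(P_e+\xi)$ for $e\in E$ and $\xi\in\Xi$, with response $\pm f_e$ and weight $\omega_e/(2\,\#\Xi)$.
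\end{itemize}
It can be computed in the stated time.

\begin{proof}[Proof of Theorem~\ref{thm:embed}(i)]
A sample has vertical distance at least $\delta/2$ from all edges, and it lies exactly in the strips whose center lines pass through its node. Hence $g_v(\pm(P_e+\xi))=\pm A_{ev}$. At the guards, $g_v$ vanishes. No data point lies on an edge, so each $\one_{S(\lambda)}$ agrees on the data with a trapezoidal ridge function with steep sides. Such a function needs four neurons. Thus $g_v$ agrees on the data with some $G^{(v)}\in\Sigma_{24}$, and both identities follow.
\end{proof}

\subsection{Kink lines of networks with small loss}
For an affine function $J$, let $\|J\|:=\max_Q|J|$. We identify a line with the two affine functions $\pm\ell$ that vanish on it and have gradients of length one. We set $\dist(\ell,\ell'):=\min_\pm\|\ell\pm\ell'\|$. Suppose that two points of $Q$ at distance $\Lambda$ from each other lie on $\ell$ and within distance $\tau$ of $\ell'$. Then the sine of the angle between the lines is at most $2\tau/\Lambda$, and therefore
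\begin{equation}\label{eq:lines}
 \dist(\ell,\ell')\lesssim\tau/\Lambda .
\end{equation}
We call a line \emph{guarded} if it passes through the center of a disc of radius $\varepsilon$ contained in $U$. The first lemma shows that a line through $Q_0$ is guarded unless it is close to an edge.

\begin{lemma}\label{lem:unguarded}
If a line meets $Q_0$ and is not guarded, then it is the graph of an affine function that differs from some edge by $\lesssim\varepsilon$ on $[-R_0,R_0]$.
\end{lemma}
\begin{proof}
Take a segment of length one on the line that starts in $Q_0$. Each of its points is within distance $\varepsilon$ of a closed strip, and hence within distance $2\delta$ of a center line. One center line $\lambda$ serves a subsegment of length at least $1/M$. By~\eqref{eq:lines}, and since the slope of $\lambda$ is $\lesssim1$, our line is the graph of $\lambda+\psi$ with an affine function $\psi$ such that $|\psi|\lesssim\delta$ on $[-R,R]$.

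On a disc of radius $\varepsilon$, the function $z_2-\lambda(z_1)$ varies by some $\varepsilon'\lesssim\varepsilon$. Consider the discs of radius $\varepsilon$ around the two points of our line with $z_1=\pm R$. They meet no closed strip other than that of $\lambda$, so they must meet this one. This gives $|\psi(\pm R)|\leq\delta+\varepsilon'$.

Next, our line crosses a partner $\lambda'$ of $\lambda$ at a point $z$ within distance $\lesssim\delta$ of their junction. In particular, $|z_1|\leq3R/4$. The disc of radius $\varepsilon$ around $z$ lies in $S(\lambda')$. It cannot lie in $S(\lambda)$ as well, because the line is not guarded. Hence $|\psi(z_1)|\geq\delta-\varepsilon'$.

For one choice of sign, the affine function $\delta+\varepsilon'\mp\psi$ is therefore nonnegative on $[-R,R]$ and at most $2\varepsilon'$ at $z_1$. It is then at most $16\varepsilon'$ on $[-R,R]$. This shows $|\psi\mp\delta|\lesssim\varepsilon$ on $[-R,R]$, and thus on $[-R_0,R_0]$.
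\end{proof}

We now fix $W\leq M$ and $F\in\Sigma_W$. We may assume $\LL(F)\leq M$, since otherwise $u=0$ satisfies~(ii). Then $|F(z)|\leq\delta\rho$ at every guard. A disc of radius $2\rho$ contains the four corners of a square of the grid $\rho\Z^2$. Therefore,
\begin{equation}\label{eq:small}
 \text{if $F$ equals an affine function $J$ on a disc of radius $2\rho$ in $U$, then }\|J\|\lesssim\delta .
\end{equation}

Write $F=J_0+\sum_jc_j\phi(\ell_j)$ with an affine function $J_0$ and at most $W$ terms, where $|\nabla\ell_j|=1$. The coefficients $c_j$ can be arbitrarily large, so we treat nearby kink lines together. Join two indices $i,j$ if $\dist(\ell_i,\ell_j)\leq r$, and call the connected components \emph{bundles}. In each bundle $\BB$, choose one of its lines as the \emph{reference line} $\ell_\BB$. Since $\phi(\ell)=\phi(-\ell)+\ell$, we can change signs, at the cost of changing $J_0$, to achieve
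\begin{equation}\label{eq:bundle}
 \partial_{z_2}\ell_\BB\geq0\qquad\text{and}\qquad\|\ell_j-\ell_\BB\|\leq Mr\quad\text{for all }j\in\BB .
\end{equation}
The \emph{jump} of the bundle is the affine function $J_\BB:=\sum_{j\in\BB}c_j\ell_j$.

\begin{lemma}\label{lem:guarded}
If $\ell_\BB$ is guarded, then $\|J_\BB\|\lesssim\delta$.
\end{lemma}
\begin{proof}
Take a disc of radius $\varepsilon$ in $U$ with center on $\ell_\BB$. We use Euclidean coordinates $(t,t')$ with origin at this center and with $t'=\ell_\BB$. Let $|t|\leq\varepsilon/2$ and $j\in\BB$. By~\eqref{eq:bundle}, we have $\partial_{t'}\ell_j\geq1/2$, and the line $\ell_j$ crosses the transversal $\{t\}\times\R$ at a single point $z^j(t)$, which satisfies $|t'|\leq2Mr$.

For $i\notin\BB$, the values $t\in[-\varepsilon/2,\varepsilon/2]$ with $|\ell_i(z^j(t))|\leq10\rho$ form an interval. Since $\dist(\ell_i,\ell_j)>r$, estimate~\eqref{eq:lines} shows that its length is $\lesssim\rho/r=\delta\varepsilon$. There are at most $M^2$ pairs $(i,j)$. Hence we can fix $t\in[-\varepsilon/2,\varepsilon/2]$ outside all these intervals.

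On this transversal, consider the union of the closed intervals of radius $5\rho$ around the points $z^j(t)$, $j\in\BB$. Let $I$ be a connected component of the union. All points of $I$ have distance more than $5\rho$ from the lines outside $\BB$. The two endpoints of $I$ have distance at least $5\rho/2$ from the lines in $\BB$. Thus $F$ is affine on the discs of radius $2\rho$ around the endpoints. These discs lie in $U$, so~\eqref{eq:small} applies to both affine functions. Their difference is exactly $\sum c_j\ell_j$, where the sum runs over the $j\in\BB$ with $z^j(t)\in I$. Summing over the at most $M$ components concludes the proof.
\end{proof}

\subsection{Recovery of a sparse vector}
\begin{proof}[Proof of Theorem~\ref{thm:embed}(ii)]
For affine functions, we write $J\approx J'$ if $\|J-J'\|\lesssim\delta$. We call $z\in Q_0$ \emph{clear} if $|\ell_\BB(z)|>2Mr$ for all bundles and if $z$ has vertical distance at least $\delta/2$ from all edges. By~\eqref{eq:bundle}, on the disc of radius $2\rho$ around a clear point $z$, the network $F$ equals the affine function
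\[
 F_z:=J_0+\sum_{\BB:\,\ell_\BB(z)>0}J_\BB .
\]

There are three kinds of bundles. If the reference line misses $Q_0$, the contribution to $F_z$ does not depend on $z$. If it meets $Q_0$ and is guarded, then $J_\BB\approx0$ by Lemma~\ref{lem:guarded}. Each remaining bundle is assigned to one edge $\beta$ by Lemma~\ref{lem:unguarded}. For such a bundle and a clear point $z$, we have $\ell_\BB(z)>0$ if and only if $z$ lies above $\beta$. Let $J_\beta$ be the sum of the jumps assigned to $\beta$. At most $W$ of the functions $J_\beta$ are nonzero, and there is an affine function $J_0'$ with
\begin{equation}\label{eq:edges}
 F_z\approx J_0'+\sum_{\beta\text{ below }z}J_\beta\qquad\text{for all clear }z .
\end{equation}

The sets $\{|\ell_\BB|\leq2Mr\}$ together cover a fraction $\lesssim r/\varepsilon=\delta$ of any disc of radius $\varepsilon$. Hence there are clear points within distance $\varepsilon$ of each junction and of each point $(R,\lambda(R)\pm1/2)$. The discs of radius $2\rho$ around these clear points lie in $U$. By~\eqref{eq:small}, we have $F_z\approx0$ at all of them.

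We first use the points near $(R,\lambda(R)\pm1/2)$ in~\eqref{eq:edges}. The point below the lowest center line gives $J_0'\approx0$. The points above and below a center line $\lambda$ show that the functions $J_\beta$ of its two edges have sum $\approx0$. If $J_\lambda$ denotes the function of the lower edge, then~\eqref{eq:edges} becomes
\begin{equation}\label{eq:strips}
 F_z\approx\sum_{\lambda:\,z\in S(\lambda)}J_\lambda\qquad\text{for all clear }z .
\end{equation}
The points near the junctions now give $J_\lambda\approx-J_{\lambda'}$ for all partners. For each $v$, let $J_v$ be the function $J_\lambda$ of one fixed line $\lambda=\lambda_{ev}^+$. Then $J_{\lambda_{ev}^\pm}\approx\pm J_v$ whenever $A_{ev}=1$. We define
\[
 u_v:=J_v(0)
\]
and note that $\|u\|_0\leq W$.

Let $\Xi_e$ be the set of $\xi\in\Xi$ for which both samples $\pm(P_e+\xi)$ are clear. A set $\{|\ell_\BB|\leq2Mr\}$ contains $\lesssim r/\rho$ points of each row of $\rho\Z^2$, or of each column. Hence $\Xi_e$ misses a fraction $\lesssim\delta$ of $\Xi$. Since $J_v$ is affine, we have $J_v(z)+J_v(-z)=2u_v$. This identity is the reason for placing the samples symmetrically. By~\eqref{eq:strips}, there is $\delta'\lesssim\delta$ such that $\#\Xi_e\geq(1-\delta')\#\Xi$ and
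\[
 |(Au)_e-f_e|\leq\tfrac12|F(z)-f_e|+\tfrac12|F(-z)+f_e|+\delta'\qquad\text{for }z=P_e+\xi,\ \xi\in\Xi_e .
\]
We take the Euclidean norm over all pairs $(e,\xi)$ with $\xi\in\Xi_e$, using the weights $\omega_e/\#\Xi$. The triangle inequality and the convexity of the square give
\[
 \sqrt{1-\delta'}\,\|Au-f\|_\omega\leq\sqrt{\LL(F)}+\delta'\sqrt M .
\]
Since $\LL(F)\leq M$, this proves~(ii) for sufficiently large $C_0$.
\end{proof}

\section{Optimal rates of efficient training}
We can now show that no efficient algorithm improves on the exponents of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:main}
Assume $\hyp$. Let $d\geq2$, $b\geq24$, $L>1$, and $s>0$. Then
\[
 t^\star(\A^s)=0,\qquad t^\star(\A^s_{\rm stab})=\frac s{1+s},\qquad t^\star(\A^s_{\rm inc})=\min\{s,1\}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, and since the zero network attains the rate $0$, the three suprema are at least the stated values. Suppose that an efficient algorithm attains a larger rate $t$, with a constant $C\in\N$, on one of the classes. We may assume that $s$, $t$, and $L$ are rational, by slightly increasing $s$ and decreasing $t$ and $L$. It suffices to use data in a coordinate plane of $\R^d$, because restriction to this plane and extension from it do not increase the width. We will decide whether a graph $\Gamma$ with $N$ vertices has a $B$-clique.

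\emph{Step 1: the data.}
The exponent $\eta$ and the parameters $m,W\in\N$ and $\alpha\in\Q_{>0}$ will be chosen in Step~4. Let $A$, $\kappa=\kappa(B)$, and $c=c(B)$ be given by Proposition~\ref{prop:linear} with $K:=W$. Recall that $\kappa$ and $c$ do not depend on $W$. We define
\[
 \theta:=\frac1{\lceil(m\kappa)^s\rceil},\qquad
 \alpha_0:=\frac{L^2-1}{9\kappa^2},\qquad
 \tau:=\frac18\min\Big\{\theta,\ \alpha c\Big(\frac{2W}m\Big)^{-1-\eta}\Big\}.
\]
For a scalar $u_*$ and vectors $u^{(1)},\dots,u^{(m)}$, consider
\begin{equation}\label{eq:Phi}
 \Phi(u):=(u_*-1)^2+\frac1m\sum_{i=1}^m\Big(\alpha\|Au^{(i)}\|_2^2+\theta\,(u_0^{(i)}-1)^2\Big).
\end{equation}
Column $0$ of $A$ has only two ones, so this is a weighted least squares problem of the form required in Theorem~\ref{thm:embed}. We apply that theorem with the smallest admissible $M\geq\max\{W,1/\tau\}$. The resulting data set has $\LL(0)=1+\theta\leq2$.

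\emph{Step 2: graphs with a clique.}
Let $G_*$ be the block of the unknown $u_*$. Let $G'$ be the network obtained by setting $u_*=0$ and every $u^{(i)}$ equal to the vector from Proposition~\ref{prop:linear}(i). It has at most $m\kappa$ blocks. By Theorem~\ref{thm:embed}(i), these blocks are orthogonal to $G_*$, and
\[
 |G_*|^2=1,\qquad|G'|^2=\theta,\qquad\LL(G_*)=\theta,\qquad\LL(G_*+G')=0 .
\]
We set $G_k:=G_*$ for $2^k\leq m\kappa$ and $G_k:=G_*+G'$ otherwise. By the choice of $\theta$, the data set belongs to $\A^s$.

Now multiply the blocks of $G'$ by factors of modulus at most one. The resulting vectors $\tilde u^{(i)}$ satisfy $\|A\tilde u^{(i)}\|_2\leq\|A\tilde u^{(i)}\|_1\leq3\kappa$ and $|\tilde u_0^{(i)}|\leq1$. The squared norm of the resulting network is thus at most $9\kappa^2\alpha+\theta$. If $\alpha\leq\alpha_0$, it follows that $G_*+G'$ is stable, and the data set belongs to $\A^s_{\rm stab}$. If $\alpha\leq\alpha_0\theta$, then the only nonzero increment $G'$ is stable as well, and the data set belongs to $\A^s_{\rm inc}$.

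\emph{Step 3: graphs without a clique.}
Let $u$ have at most $W$ nonzero entries in total. At least half of the vectors $u^{(i)}$ have at most $2W/m$ nonzero entries. Put $a:=\alpha c(2W/m)^{-1-\eta}$. By Proposition~\ref{prop:linear}(ii), the summand of each such vector in~\eqref{eq:Phi} is at least
\[
 \min_{\xi\in\R}\big(a\xi^2+\theta(\xi-1)^2\big)=\frac{a\theta}{a+\theta}\geq\frac12\min\{a,\theta\}.
\]
Hence $\Phi(u)\geq2\tau$. Theorem~\ref{thm:embed}(ii) gives $\LL(F)\geq\tau$ for all $F\in\Sigma_W$.

\emph{Step 4: choice of the parameters.}
We choose the parameters so that Step~2 gives the class under consideration and
\begin{equation}\label{eq:separate}
 2CW^{-t}<\tau .
\end{equation}
Below, $c'>0$ depends on $B$ but not on $m$ or $W$. Unless stated otherwise, $\eta=1$.
\begin{itemize}
\item For $\A^s$ and $t>0$, let $m=1$. Choose $W$ with $16CW^{-t}<\theta$, and then $\alpha$ so large that $\tau=\theta/8$.
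\item For $\A^s_{\rm stab}$ and $t>s/(1+s)$, fix a rational $\eta\in(0,1]$ with $t(1+s/(1+\eta))>s$. Let $\alpha=\alpha_0$ and $W=\lceil m^{1+s/(1+\eta)}\rceil$. Then $\tau\geq c'm^{-s}$ and $W^{-t}=o(m^{-s})$, so~\eqref{eq:separate} holds for large $m$.
\item For $\A^s_{\rm inc}$ and $t>s$, let $\alpha=\alpha_0\theta$ and $W=m$. Then $\tau\geq c'm^{-s}$, so~\eqref{eq:separate} holds for large $m$.
\item For $\A^s_{\rm inc}$ and $t>1$, fix a rational $\eta\in(0,1]$ with $1+\eta<t$. Let $\alpha=\alpha_0\theta$ and $m=1$. Then $\tau\geq c'W^{-1-\eta}$, so~\eqref{eq:separate} holds for large $W$.
\end{itemize}
In each case, $m$, $W$, and $\alpha$ are computable from $B$ alone. We can therefore construct the data, run the algorithm with width $W$, and evaluate the loss of its output in time $T(B)N^{\mathcal O(1)}$. By Steps~2 and~3 and by~\eqref{eq:separate}, this loss is smaller than $\tau$ if and only if $\Gamma$ has a $B$-clique. This contradicts $\hyp$.
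\end{proof}

\begin{remark}
In the notation of~\cite{frz}, the approximation rate is $1/\beta$ and the rate of training is $1/\widetilde\beta$. The three cases of Theorem~\ref{thm:main} read $\widetilde\beta=\infty$, $\widetilde\beta=\beta+1$, and $\widetilde\beta=\max\{\beta,1\}$. There is no conflict with the optimality theorem of~\cite{frz}, whose hypothesis concerns corrections of the computed iterates. Theorem~\ref{thm:main} shows that, if $\hyp$, this hypothesis cannot in general be replaced by stability of the best approximations and their increments, whichever efficient algorithm is used.
\end{remark}

\begin{remark}
The weights of the data sets in the proof have a common denominator and numerators of size at most $T(B)N^{\mathcal O(1)}$. By repeating points, we obtain the same lower bounds for the ordinary mean squared error with responses in $\{0,\pm1\}$.
\end{remark}

\subsection{Limits of computable optimality indicators}
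An a~posteriori C\'ea lemma, as proposed in~\cite{frz}, should tell whether a moderate extension of the current network can reduce the loss substantially. Without stability, this question is hard even for the zero network and even between extreme alternatives.

\begin{theorem}\label{thm:gap}
Assume $\hyp$. Let $g\colon\N\to\N$ be computable with $g(m)\geq m$, and let $0<\epsilon<1$. No deterministic algorithm that receives a data set in $\R^2$ and $m\in\N$, and runs in time $T(m)$ times a fixed polynomial in the bit length of the data, distinguishes the following cases:
\begin{enumerate}
\item[(i)] Some $F\in\Sigma_m$ satisfies $\LL(F)=0$.
\item[(ii)] Every $F\in\Sigma_{g(m)}$ satisfies $\LL(F)\geq(1-\epsilon)\LL(0)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\epsilon$ is rational. Given $\Gamma$ and $B$, we use Proposition~\ref{prop:linear} with $\eta=1$, $m:=24\kappa(B)$, and $K:=g(m)$. We apply Theorem~\ref{thm:embed}, with the smallest admissible $M\geq\max\{K,2/\epsilon\}$, to
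\[
 \Phi(u):=\alpha\|Au\|_2^2+(u_0-1)^2,\qquad\alpha:=\frac{2K^2}{\epsilon\,c(B)} .
\]
Then $\LL(0)=1$. If $\Gamma$ has a $B$-clique, we are in case~(i). Otherwise, every $u$ with $\|u\|_0\leq K$ satisfies
\[
 \Phi(u)\geq\frac2\epsilon u_0^2+(u_0-1)^2\geq1-\frac\epsilon2,
\]
and Theorem~\ref{thm:embed}(ii) shows that we are in case~(ii).
\end{proof}

\subsection{The roles of dimension and depth}\label{sec:depth}
Theorem~\ref{thm:main} fails for $d=1$. In that case, dynamic programming~\cite{bellman} finds the best fit that is affine on each of $m+1$ groups of consecutive data points. This fit is at least as good as every element of $\Sigma_m$, and on the data it is a network of width $2m+2$. Hence the rate $s$ is attained on all of $\A^s$.

The restriction to one hidden layer in the output is essential as well. A second hidden layer restores a positive rate without any stability assumption.

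\begin{proposition}\label{prop:depth}
Let $d\geq1$, $s>0$, and $0<t<\min\{s/d,1\}$. There is a polynomial-time algorithm that, for data in $\A^s$, returns a ReLU network $F$ with two hidden layers, at most $W$ hidden neurons, and $\LL(F)\leq CW^{-t}\LL(0)$. The constant $C$ depends only on $d$, $b$, $s$, and $t$.
\end{proposition}
\begin{proof}
We run Algorithm~\ref{alg:greedy} with the spaces $\{J\one_{H_0\cap\dots\cap H_d}:J\text{ affine}\}$, where $H_0,\dots,H_d$ are cuts. Lemma~\ref{lem:greedy} holds for any family of subspaces. If $\ell_i$ defines $H_i$ and $\psi:=\sum_i\phi(-\ell_i)$, then
\[
 J\one_{H_0\cap\dots\cap H_d}=\phi(J-a\psi)-\phi(-J-a\psi)
\]
holds on the data for large $a$. Each step thus adds at most $d+5$ neurons in two hidden layers.

On the data, a network $G\in\Sigma_w$ is affine on each cell of an arrangement of $w$ hyperplanes, which can be taken in general position and disjoint from the data. Inside a large simplex, this arrangement has a triangulation with $\mathcal O(w^d)$ simplices~\cite[Section~6.5]{matousek}. After a small generic shift, no data point lies on the boundary of a simplex. Hence $G$ is a sum of $\mathcal O(w^d)$ mutually orthogonal elements of our spaces, and their norms sum to at most $Cw^{d/2}|G|$.

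We apply this to the increments $G_j-G_{j-1}$, as in the proof of Theorem~\ref{thm:upper}. It gives a decomposition of $G_k$ with $\Lambda\leq C|y|\sum_{j=0}^k2^{j(d-s)/2}$. Lemma~\ref{lem:greedy} with $2^{kd}\leq m<2^{(k+1)d}$ concludes the proof.
\end{proof}

If $\hyp$, then for $d\geq2$ and $b\geq 24$ an additional layer therefore has a provable computational benefit on $\A^s$, although one hidden layer already approximates these data at the rate $s$. We do not know the best attainable rate when deeper outputs are allowed.

\end{document}
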